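# Distortion of Indirect Comparisons: Does a Winning Streak Mean Progress?

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models are often judged indirectly: a release is tested against its predecessor, and a leaderboard ranks models that rarely meet. We ask how much average utility can be lost along $k$ consecutive pairwise wins when users follow individual Bradley–Terry models, as in the framework of Gölz, Haghtalab, and Yang. We determine the worst-case loss factor $D_k$ exactly, for every $k$ and every temperature $\beta$. It grows exponentially in $k$, with a base that tends to $2$ as $\beta\to\infty$. The earlier bound gives growth of order $\sqrt k$.

The numbers $D_k$ govern how distortion depends on *which pairs are compared*. The worst-case distortion of RLHF on a comparison graph is exactly $D_\ell$, where $\ell$ is the length of a longest path. The best deterministic rule has distortion $\Theta(D_\Delta)$, where $\Delta$ is the diameter, and the distortion of the best randomized rule is described by an exponential domination number. Under a KL constraint, the optimal guarantee is exactly $\cosh^2(\beta/2)$ for diameter two and is unbounded for diameter three.

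## 1 Introduction

Pairwise comparisons are used both to align language models and to decide which ones to deploy. Many of the resulting judgments are indirect. A developer who ships a model whenever it beats the current one may never test the tenth version against the first. A leaderboard (Chiang et al., 2024) may relate two models almost entirely through their other opponents. If all users share one Bradley–Terry model, these inferences are sound, since each win certifies higher utility.

Gölz, Haghtalab, and Yang (2025), henceforth GHY, study users with *individual* Bradley–Terry models of temperature $\beta$. They evaluate a method by its *distortion*, the worst-case factor by which its average utility falls short of the optimum. When all pairs are compared, they show that Nash learning from human feedback (NLHF; Munos et al., 2024) achieves the optimal guarantee
$$\kappa:=\tfrac\beta2\coth\tfrac\beta2 .$$

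In their last appendix, GHY construct a sequence of alternatives, each beating the previous one, whose average utility tends to zero. They use it to show that reinforcement learning from human feedback (RLHF) has unbounded distortion when pairs are sampled unevenly. Their recurrence gives a loss factor of order $\sqrt k$ after $k$ steps, for fixed $\beta$. On the other hand, applying their one-step bound repeatedly allows a loss of $\kappa^k\approx(\beta/2)^k$. This suggests a basic question: *how quickly can a winning streak destroy average utility?*

**Distortion of a streak.** Let $D_k$ be the worst-case ratio between the average utilities at the start and at the end of a streak of $k$ wins. It measures how much information about utility survives $k$ links of comparison. It will therefore also answer a design question: *which pairs need to be compared to keep distortion low?*

### 1.1 Our Results

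We give an exact recursion for $D_k$ (Theorem 1). For fixed $k$ and large $\beta$, it yields $D_k=(1+o(1))\,2^{k-2}\beta$. Thus the factor $\beta/2$ is paid only once, and each further win costs a factor of two. For all $k$ and $\beta$, $D_k$ is within a factor $3$ of $\kappa\rho^{k-1}$, where $\rho=\rho(\beta)\in(1,2)$ solves an explicit equation (Theorem 4).

We then consider any connected *comparison graph* $G$ on $m$ alternatives, whose edges are the pairs that get sampled. We determine RLHF's worst-case distortion on every such graph (Theorem 5). In GHY's model of arbitrary pair distributions, it is exactly $D_{m-1}$. A different rule replaces the longest path by the diameter, and randomization improves on this further (Theorem 8). One consequence is that a star has distortion $O(\kappa)$, whereas every bounded-degree graph, including an expander, forces distortion polynomial in $m$.

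**Table 1.** Summary of distortion bounds. Unsubscripted asymptotic constants are absolute.

| | Previously known | This paper |
|---|---|---|
| Streak of $k$ wins | $\Omega_\beta(\sqrt k)$ | exact, and $\Theta(\kappa\rho^k)$ (Thms 1, 4) |
| RLHF, worst sampling on $G$ | unbounded as $m\to\infty$ | $=D_{\text{longest path}}$ (Thm 5) |
| Best deterministic rule | $\Theta(\kappa)$ on large complete graphs | $\Theta(D_{\text{diameter}})$ (Thm 8) |
| Best randomized rule | tends to $\kappa$ on large complete graphs | a domination number $\Gamma(G)$, up to a factor $O(\min\{\kappa,(\log\log m)^2\})$ (Thm 8) |
| Best guarantee with a KL constraint | $\kappa$ for diameter 1 | $\cosh^2(\beta/2)$ for diameter 2, $\infty$ for diameter 3 (Thm 10) |

Our results concern the infinite-sample limit and methods that observe only win-rates, as is the case with one comparison per user. Appendix A covers further related work.

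## 2 Preliminaries

Let $A$ be a set of $m\ge2$ alternatives. A *population* is a distribution over utility vectors $u\in[0,1]^A$. The average utility of $x$ is $W(x):=\mathbb E[u(x)]$, extended linearly to lotteries. The win-rate of $x$ against $y$ is $p(x\succ y):=\mathbb E[\sigma(\beta(u(x)-u(y)))]$, where $\sigma(t)=1/(1+e^{-t})$ and $\beta>0$. We work with normalized margins:
$$g(z):=\frac{\tanh(\beta z/2)}{\tanh(\beta/2)},\qquad M(x,y):=\mathbb E\big[g(u(x)-u(y))\big]=\frac{2p(x\succ y)-1}{\tanh(\beta/2)}.$$

The function $g$ is odd and strictly increasing, and it is strictly concave on $[0,\infty)$. It satisfies $g(1)=1$ and $g'(0)=\kappa\le1+\beta/2$, so $z\le g(z)\le\kappa z$ on $[0,1]$. Moreover,
$$g(sz)\le g(s)\,g(z)\qquad\text{for } s,z\in[0,1].\tag{1}$$
Indeed, $zg'(z)/g(z)=\beta z/\sinh(\beta z)$ is decreasing. Hence $g(sz)/g(z)$ is nondecreasing in $z$, and is at most its value at $z=1$. We also use that a concave function vanishing at $0$ is subadditive. We sometimes specify populations by unnormalized masses, which affects neither ties nor utility ratios.

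**Streaks.** A *streak of $k$ wins* is a sequence $a_0,\dots,a_k$ with $M(a_t,a_{t-1})\ge0$ for all $t$. Let $D_k$ be the least constant such that $W(a_0)\le D_kW(a_k)$ for all populations and all such streaks. Demanding strict wins does not change $D_k$: treat the $a_t$ as distinct and add a vanishing fraction of users with $u(a_t)=t/k$.

**Social Choice Setting.** Pairs are drawn from a distribution $\nu$ whose support is the edge set of a connected graph $G$ on $A$. We write $d(x,y)$ for graph distance. A *voting rule* knows $G$ and $\beta$, and maps the margins on the edges to a lottery $\pi$. It is *deterministic* if $\pi$ is always a point mass. Its distortion is the supremum over populations of $\max_xW(x)/W(\pi)$. The infimal distortions of deterministic rules and of all rules are $\mathrm{dist}_{\rm det}(G)$ and $\mathrm{dist}_{\rm rand}(G)$.

RLHF fits rewards by maximizing
$$\sum_{x\ne y}\nu(\{x,y\})\,p(x\succ y)\log\sigma\big(\beta(r(x)-r(y))\big),$$
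and returns an alternative of highest reward. The factor $\beta$ only fixes the units of $r$. Since $G$ is connected and win-rates lie in $(0,1)$, the maximizer exists and is unique up to a shift. Its first-order conditions are
$$\sum_{y\neq x}\nu(\{x,y\})\big[M(x,y)-g(r(x)-r(y))\big]=0\qquad\text{for all }x.\tag{2}$$

**Alignment Setting.** An *alignment method* also receives a reference policy $\pi_{\rm ref}$ and a budget $\tau$. Both its output and the benchmark are restricted to $B_\tau(\pi_{\rm ref}):=\{\pi:D_{\rm KL}(\pi\|\pi_{\rm ref})\le\tau\}$. Its distortion is the worst case over populations, $\pi_{\rm ref}$, and $\tau$. The infimum over methods is $\mathrm{dist}_{\rm KL}(G)$.

## 3 Winning Streaks

Since $g$ is concave, a gain delivered in installments attracts more votes than are lost when the whole gain is taken away at once. A worst-case streak exploits this with staggered cohorts of users. Each cohort is raised to utility $1$ over several steps and then dropped to $0$. The votes of the cohorts that are still rising offset the drop.

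### 3.1 Exact Distortion

**Theorem 1 (Distortion of a Streak).** *Let $c_1:=1$ and*
$$c_{t+1}:=\max\Big\{z_0+\sum_{s=1}^tc_s\,g(z_s)\;:\;z_0,\dots,z_t\ge0,\ \sum_{s=0}^tz_s=1\Big\}.$$
*Then $D_k=\kappa c_k$ for all $k\ge1$ and $\beta>0$. In particular, $D_k\le2^{k-1}\kappa$, and $D_k=(1+o(1))\,2^{k-2}\beta$ for fixed $k$ as $\beta\to\infty$.*

*Proof. Upper bound.* For $v\in[0,1]$, let $V_t(v)$ be the same maximum under the constraint $\sum_sz_s=v$. Then $V_0(v)=v$, each $V_t$ is concave with $V_t(0)=0$, and $V_{t-1}\le V_t$. In particular, $c_t=V_{t-1}(1)$ is nondecreasing in $t$, which gives $V_k(v)\le\kappa c_kv$.

Every feasible vector for $v$ is $v$ times a feasible vector for $1$. So (1) and $v\le g(v)$ imply $V_{t-1}(v)\le c_t\,g(v)$. We claim that
$$V_{t-1}(v)+c_t\,g(v'-v)\le V_t(v')\qquad\text{for all }v,v'\in[0,1].\tag{3}$$
If $v'\ge v$, append $z_t=v'-v$ to an optimal vector for $V_{t-1}(v)$. If $v'<v$, subadditivity gives
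$$V_{t-1}(v)\le V_{t-1}(v')+V_{t-1}(v-v')\le V_t(v')+c_t\,g(v-v').$$
Now put $v=u(a_{t-1})$ and $v'=u(a_t)$ in (3) and take expectations. Along a streak, $\mathbb E[V_t(u(a_t))]$ is then nondecreasing in $t$. Hence $W(a_0)\le\mathbb E[V_k(u(a_k))]\le\kappa c_kW(a_k)$.

*Lower bound.* For $1\le t\le k$, let $(z^t_0,\dots,z^t_{t-1})$ attain $V_{t-1}(1)=c_t$. Cohort $t$ has utility $z^t_0+\dots+z^t_s$ for $a_s$ when $s<t$, and utility $0$ when $s\ge t$. One further cohort, of mass $1$, has utility $\varepsilon$ for $a_k$ and $0$ otherwise. Define the masses of cohorts $k,k-1,\dots,1$ by
$$w_k:=g(\varepsilon),\qquad w_s:=\sum_{t=s+1}^kw_t\,g(z^t_s)\quad(s<k).$$
In step $s$, only cohort $s$ loses utility, and it loses $1$. These equations therefore say that every step is a tie. Multiplying the equation for $w_s$ by $c_s$ and summing gives
$$\sum_{s=1}^kc_sw_s=c_k\,g(\varepsilon)+\sum_{t=1}^kw_t\,(c_t-z^t_0).$$
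Thus $\sum_tw_tz_0^t=c_k\,g(\varepsilon)$, and $W(a_0)/W(a_k)=c_k\,g(\varepsilon)/\varepsilon$. This tends to $\kappa c_k$ as $\varepsilon\to0$.

*Asymptotics.* For $0<\eta<1/t$, the choice $z_1=\dots=z_t=\eta$ gives the first inequality in
$$1-t\eta+g(\eta)\sum_{s\le t}c_s\;\le\;c_{t+1}\;\le\;1+\sum_{s\le t}c_s.$$
As $\beta\to\infty$, we have $g(\eta)\to1$. By induction, $c_k\le2^{k-1}$ and $c_k\to2^{k-1}$. ∎

The value $D_2=\kappa\max_{\gamma\in[0,1]}(1-\gamma+g(\gamma))$ is the expression in GHY's lower bound for the Borda rule. For $k=2$, our cohorts are essentially their instance.

### 3.2 Growth Rate

For $\theta>1$, define
$$F(\theta):=\sup\Big\{\sum_{j\ge1}\theta^{-j}g(z_j)\;:\;z_j\ge0,\ \sum_jz_j=1\Big\}.$$
Let $\rho$ be the solution of $F(\rho)=1$. Appendix B shows that $\rho$ is unique, lies in $(1,2)$, and has a finitely supported maximizer $z^*$.

GHY's linearization lemma loses a factor $\kappa$ each time it is applied. The next lemma loses only $\rho$ per application, by measuring utility on a suitable concave scale.

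**Lemma 2 (Discounted Potential).** *For every population, there is a function $\Psi$ on alternatives with $W\le\Psi\le(\kappa/\rho)W$ and*
$$\Psi(x)+M(y,x)\le\rho\,\Psi(y)\qquad\text{for all }x,y.$$

*Proof.* For $v\in[0,1]$, let $V(v)$ be the supremum defining $F(\rho)$ under the constraint $\sum_jz_j=v$. This function is concave with $V(0)=0$ and $V(1)=1$, so $V(v)\ge v$. Also $V(v)\le\kappa v/\rho$, and $V(v)\le g(v)$ by (1).

We claim that $V(v)+g(v'-v)\le\rho V(v')$. If $v'\ge v$, prepend the entry $v'-v$ to a feasible sequence for $v$. If $v'<v$, then $V(v)\le V(v')+V(v-v')\le\rho V(v')+g(v-v')$. Now set $\Psi(x):=\mathbb E[V(u(x))]$. ∎

A single population sustains this rate forever.

**Lemma 3 (Stationary Population).** *There is a population on alternatives $a_0,a_1,\dots$ with $W(a_0)\ge1-1/\rho$ such that, for all $s\ge1$,*
$$M(a_s,a_{s-1})=0,\qquad W(a_s)=\rho^{-s}W(a_0),\qquad\mathbb E[g(u(a_s))]=\rho^{-s}\,\mathbb E[g(u(a_0))].$$

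*Proof.* Cohort $t\ge1$ has probability $(\rho-1)\rho^{-t}$. Its utility for $a_s$ is $\sum_{j\ge t-s}z_j^*$ if $s<t$, and $0$ otherwise. In step $s$, cohort $s$ loses $1$ and cohort $s+j$ gains $z^*_j$. The margin is therefore $(\rho-1)\rho^{-s}(F(\rho)-1)=0$.

Cohort $t+s$ values $a_s$ as cohort $t$ values $a_0$, and it has $\rho^{-s}$ times the probability. This gives the other two identities. Finally, cohort $1$ has utility $1$ for $a_0$. ∎

**Theorem 4 (Growth Rate).** *For all $k\ge1$ and $\beta>0$,*
$$\tfrac13\,\kappa\rho^{k-1}\le D_k\le\kappa\rho^{k-1}.$$
*As $\beta\to\infty$, we have $\rho=2-\exp\big(-(1+o(1))\sqrt{2\beta\ln2}\big)$.*

*Proof sketch (full proof in Appendix B).* The upper bound iterates Lemma 2. For the lower bound, we follow the stationary population for $k-1$ steps. In the last step, we exchange all remaining utility for tiny gains to many new users. ∎

## 4 Social Choice on a Comparison Graph

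### 4.1 Exact Distortion of RLHF

RLHF's winner need not be reachable from the best alternative by a streak. It becomes reachable, however, once we add a *contrarian* user whose utilities are the negated rewards. We can shift this user's utilities to vanish at the winner, so the user contributes nothing there.

**Theorem 5 (RLHF Distortion).** *Let $\ell$ be the number of edges in a longest simple path of $G$. The supremum of RLHF's distortion over all $\nu$ with support $E(G)$ is exactly $D_\ell$. For the complete graph, it is $D_{m-1}$.*

*Proof. Upper bound.* Let $\hat x$ maximize $r$ and let $x^\star$ maximize $W$. We may assume $x^\star\ne\hat x$. For adjacent $x,y$, draw an arc $x\to y$ if $M(x,y)\ge g(r(x)-r(y))$. Let $S$ be the set reachable from $\hat x$.

Sum (2) over $x\in S$. Edges inside $S$ cancel, and every edge leaving $S$ contributes a strictly negative term. So no edge leaves $S$, and $S=A$. There is thus a simple directed path $\hat x=x_0\to\dots\to x_k=x^\star$ with $k\le\ell$. Writing $s_i:=r(\hat x)-r(x_i)\ge0$, we have
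$$M(x_i,x_{i+1})\ge g(s_{i+1}-s_i).$$

Let $j$ be the first index with $s_j\ge1$, or $j=k$ if there is none. Give the contrarian the utilities $\bar u(x_i):=\min\{s_i,1\}$ for $i\le j$. For $i<j$,
$$M(x_i,x_{i+1})+g\big(\bar u(x_i)-\bar u(x_{i+1})\big)\ge g(s_{i+1}-s_i)+g(s_i-s_{i+1})=0.$$
Hence $x_j,\dots,x_0$ is a streak for the equal mixture of the population and the contrarian. Since $\bar u(\hat x)=0$,
$$W(x_j)+\bar u(x_j)\le D_jW(\hat x)\le D_\ell W(\hat x).$$
Either $x_j=x^\star$ or $\bar u(x_j)=1$. In both cases, the left side is at least $W(x^\star)$.

*Lower bound.* Along a longest path, place a streak $a_0,\dots,a_\ell$ with strict wins and ratio arbitrarily close to $D_\ell$. Give all other alternatives utility $0$. Extend the path to a spanning tree $T$.

If pairs are sampled uniformly from $T$, the fit is exact: $g(r(x)-r(y))=M(x,y)$ on every edge of $T$. Rewards then strictly increase along the path, and do not increase when moving away from it. As $a_\ell$ has no neighbor off the path, it is the unique winner.

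Now let $\nu$ mix the uniform distributions on $E(T)$ and $E(G)$, with weight $\delta$ on the latter. Normalize $r(a_0)=0$. As $\delta\to0$, the concave objectives converge locally uniformly to one with a unique maximizer, so their maximizers converge. Thus $a_\ell$ still wins for small $\delta>0$. ∎

The empirical maximum-likelihood rewards converge almost surely to $r$. Our upper bound covers every maximizer of $r$, and our lower bound has a unique one. So Theorem 5 also holds under GHY's definition of distortion as a limit of finite samples.

The contrarian also yields a guarantee for a *given* $\nu$, in terms of how fast its random walk mixes. The proof is in Appendix C.1.

**Proposition 6 (Well-Mixing Samples).** *Let $P$ be a stochastic matrix whose off-diagonal entries in each row $x$ are proportional to $\nu(\{x,\cdot\})$. Suppose that, for some $k\ge1$, we have $P^k(x,y)\le C\,P^k(x',y)$ for all $x,x',y$. Then RLHF has distortion at most $2^{2k-1}C\kappa$.*

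If both alternatives are sampled independently from one distribution, we can take $k=C=1$. This recovers the bound $2\kappa$ for Borda of Alipour and Goyal (2026).

### 4.2 Minimax Distortion

We now give a rule that uses only shortest paths. Define the *score* of a shortest path $y_0,\dots,y_n$, where $n\ge0$, as
$$\sum_{j=1}^n\rho^{-j}M(y_{j-1},y_j).$$
The *Discounted Path rule* finds a highest-scoring shortest path, over all pairs of endpoints, and returns its first vertex $\hat x$. This can be computed by dynamic programming. Let
$$K(0):=1,\qquad K(n):=\frac1{\kappa\rho^{n-1}}\quad(n\ge1).$$

**Lemma 7 (Discounted Paths).** *For all $x,y\in A$, we have $K(d(x,y))\,W(x)\le W(y)+2W(\hat x)$.*

*Proof.* By iterating Lemma 2, a shortest path $y_0,\dots,y_n$ with score $S$ satisfies
$$\Psi(y_0)\ge S+\rho^{-n}\Psi(y_n).\tag{4}$$
In particular, the highest score $S^*$ satisfies $0\le S^*\le\Psi(\hat x)$.

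The lemma is trivial for $x=y$. Otherwise, take a shortest path $y=y_0,\dots,y_n=x$ with score $S$. Let $R_j\le S^*$ be the score of the reversed prefix $y_j,\dots,y_0$. Then $R_0=0$ and $M(y_j,y_{j-1})=\rho R_j-R_{j-1}$, so
$$-S=\sum_{j=1}^{n-1}\big(\rho^{1-j}-\rho^{-1-j}\big)R_j+\rho^{1-n}R_n\le\big(1+\rho^{-1}-\rho^{-n}\big)S^*\le2\Psi(\hat x).$$
By (4), $\rho^{-n}\Psi(x)\le\Psi(y)+2\Psi(\hat x)$. Now apply $W\le\Psi\le(\kappa/\rho)W$. ∎

Lemma 7 suggests mixing $\hat x$ with a lottery that comes close to every alternative. The cost of doing so is
$$\Gamma(G):=\min\Big\{\sum_y\lambda_y\;:\;\lambda\ge0,\ \ \sum_y\lambda_yK(d(x,y))\ge1\text{ for all }x\Big\}.$$
With $2^{1-n}$ in place of $K(n)$, this is the fractional porous exponential domination number of Henning, Jäger, and Rautenbach (2016).

**Theorem 8 (Minimax Distortion).** *There is an absolute constant $C$ such that, for every $\beta>0$ and every connected graph $G$ of diameter $\Delta$:*

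*(a)* $\quad D_\Delta\le\mathrm{dist}_{\rm det}(G)\le3\kappa\rho^{\Delta-1}\le9D_\Delta$;

*(b)* $\quad\dfrac{\Gamma(G)}{C\min\{\kappa,(1+\ln\ln m)^2\}}\le\mathrm{dist}_{\rm rand}(G)\le3\,\Gamma(G)$.

*Proof of the upper bounds (lower bounds in Appendix C.2).* For (a), take $y=\hat x$ in Lemma 7 and apply Theorem 4. For (b), let $\lambda$ attain $\Gamma(G)$. Return $\hat x$ with probability $2/3$, and otherwise sample from $\lambda/\Gamma(G)$. By Lemma 7, the average utility satisfies, for every $x$,
$$\frac1{3\Gamma(G)}\sum_y\lambda_y\big(W(y)+2W(\hat x)\big)\ge\frac{W(x)}{3\Gamma(G)}.\qquad∎$$

For fixed $\beta$, part (b) is tight up to a constant on every graph. Appendix C.3 derives the following consequence.

**Corollary 9 (Bounded Degree).** *Fix $\beta>0$ and an integer $q\ge2$. Among connected graphs on $m$ vertices with maximum degree at most $q+1$, the smallest value of $\mathrm{dist}_{\rm rand}$ is $\Theta_{\beta,q}(m^{\log_q\rho})$.*

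### 4.3 Discussion

**Implications for Elimination Procedures.** Suppose that an incumbent meets the other alternatives one at a time and is replaced whenever it loses. The worst-case distortion is exactly $D_{m-1}$. For a balanced knockout tournament with $m=2^k$ entrants, it is exactly $D_k=\Theta(\kappa\,m^{\log_2\rho})$. For both upper bounds, follow the chain of eliminations that starts at the best alternative. For the lower bounds, present a strict streak in order. In the knockout tournament, fill the opposing bracket of round $t$ with copies of $a_t$.

**Implications for Leaderboard Design.** For estimating a single Bradley–Terry model, stars and constant-degree expanders are both optimal designs up to constants (Shah et al., 2016). Heterogeneity separates them. On a star, even RLHF has distortion at most $D_2\le2\kappa$, whatever the edge weights. On a bounded-degree expander, every rule has distortion polynomial in $m$. This gives a worst-case reason to compare all models with a common anchor.

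## 5 AI Alignment with a KL Constraint

The Discounted Path rule is free to return an anchor. A KL constraint can forbid this, for example when the anchor is a response that the reference policy cannot generate. Indirect comparisons then become much less useful.

**Theorem 10 (Diameter Trichotomy).** *For every $\beta>0$, the supremum of $\mathrm{dist}_{\rm KL}(G)$ over graphs of diameter at most $\Delta$ is*
$$\kappa\ \text{ for }\Delta=1,\qquad\cosh^2(\beta/2)\ \text{ for }\Delta=2,\qquad\infty\ \text{ for }\Delta\ge3.$$
*For every even $m\ge4$, some graph of diameter $3$ has $\mathrm{dist}_{\rm KL}(G)\ge m/2$.*

*Proof.* The case $\Delta=1$ is due to GHY.

*Upper bound for $\Delta=2$.* We apply GHY's argument for NLHF to a surrogate game. For each unordered pair $\{x,y\}$, fix a vertex $h$ within distance $1$ of both, and set $\widetilde M(x,y):=M(x,h)-M(y,h)$. This matrix is antisymmetric and can be computed from the data.

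Let $\omega:=\cosh^{-2}(\beta/2)$, so that $\kappa\omega\le g'\le\kappa$ on $[-1,1]$. Adding and subtracting $g(-u(h))$ shows that
$$g(u(x)-u(h))-g(u(y)-u(h))\le\kappa\,u(x)-\kappa\omega\,u(y).$$
Return a maximin strategy $\pi$ of the zero-sum game $\widetilde M$ in which both players choose from the compact convex set $B_\tau(\pi_{\rm ref})$. By symmetry, the game has value $0$. So every feasible $\pi^\star$ satisfies $0\le\widetilde M(\pi,\pi^\star)\le\kappa W(\pi)-\kappa\omega W(\pi^\star)$, and the distortion is at most $1/\omega$.

*Setup for the lower bounds.* We use graphs with $n$ leaves, let $\pi_{\rm ref}$ be uniform on the leaves, and set $\tau=\ln n$. The feasible policies are then exactly the lotteries over leaves. Each construction has a special leaf $x^\star$, and the edge margins do not depend on which leaf it is. We may thus choose $x^\star$ to receive probability at most $1/n$.

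*Lower bound for $\Delta=2$.* Take a star with center $h$ and two types of users:

- Mass $1$ has utility $1$ for $h$, $\varepsilon$ for $x^\star$, and $0$ otherwise.
- Mass $w:=(1-g(1-\varepsilon))/g(\varepsilon)$ has utility $\varepsilon$ for all leaves except $x^\star$, and $0$ otherwise.

Every leaf has margin $-g(1-\varepsilon)/(1+w)$ against $h$. Each ordinary leaf has average utility $w\,W(x^\star)$, so the distortion is at least $1/(1/n+w)$. As $\varepsilon\to0$, we have $w\to g'(1)/g'(0)=\omega$. Now let $n\to\infty$.

*Lower bound for $\Delta=3$.* Take a clique on $n=m/2$ vertices and attach one leaf to each vertex. Use the population of Lemma 3. Make the neighbor of $x^\star$ a copy of $a_0$ and the other clique vertices copies of $a_1$. All clique edges are then tied.

Give the ordinary leaves utility $0$, and set $u(x^\star):=\theta u(a_0)$, where $\theta$ solves
$$\mathbb E\big[g((1-\theta)u(a_0))\big]=\mathbb E\big[g(u(a_1))\big].$$
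The right side equals $\mathbb E[g(u(a_0))]/\rho$, so a solution $\theta\in(0,1)$ exists by continuity. All leaves now lose to their neighbors by the same margin. Only $x^\star$ has positive average utility among them, so the distortion is at least $n$. ∎

## 6 Extensions of the Model

**Streaks of Policies.** Theorem 1 also holds for lotteries $\pi_0,\dots,\pi_k$, each with nonnegative expected margin against its predecessor. Draw $u$ and $x_t\sim\pi_t$ independently, and regard $(u(x_0),\dots,u(x_k))$ as the utility vector of a new user. This preserves average utilities and consecutive margins.

**Decisive Wins.** Requiring each win to have margin at least $\delta$ sets a floor on average utility, since $M(x,y)\le\kappa W(x)$. It does not slow the decay far above that floor. Consider three equally likely users whose utilities cycle through $0,\frac12,1$ in the three possible phases. Their average utility is always $\frac12$, and each step has margin $(2g(\frac12)-1)/3=\frac13\tanh^2(\beta/4)$. For small $\delta$, mix them with weight $\eta:=3\delta/\tanh^2(\beta/4)$ into the stationary population. Every win then has margin $\delta$, yet the average utility after $t$ steps is at most $\rho^{-t}+\eta/2$.

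**Sizes of Minorities.** Our constructions use exponentially small cohorts. The next result, proved in Appendix D, shows that this is necessary. In particular, no construction with three equally likely types, such as GHY's, can give more than linear growth.

**Proposition 11 (Large Types).** *If the population consists of types of probability at least $\alpha$ each, then every streak of $k$ wins satisfies $W(a_0)\le\big(\kappa+\frac{\beta k}{2\alpha}\big)W(a_k)$.*

## 7 Discussion

GHY illustrate their bounds with $\beta=\ln99$, for which $\kappa\approx2.34$. Numerically, this temperature has $\rho\approx1.46$. By Lemma 3, ten consecutive wins can then remove more than 97% of average utility. A guarantee that is mild for a direct comparison thus deteriorates quickly along a chain.

Several questions remain. We have not determined $\mathrm{dist}_{\rm rand}(G)$ up to an absolute constant when $\beta$ and $m$ grow together. Theorem 10 gives the worst case for each diameter, but not the value for each graph. Finally, with a finite budget of comparisons, adding edges shortens distances but makes each margin noisier. Which design best balances these effects?

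## A Additional Related Work

**Distortion under probabilistic comparisons.** Distortion originates with Procaccia and Rosenschein (2006). Our model comes from GHY, as do two ideas in our lower bounds: trading one large loss for several smaller gains, and hiding a good alternative behind ties. The closest later work is by Alipour and Goyal (2026). They prove upper bounds of $2\kappa$ for Borda and Copeland, an asymptotically matching lower bound for Copeland, and a lower bound of $(5/8-o(1))\beta$ for deterministic finite-precision tournament rules. Their Copeland bounds correspond to the case $k=2$ of our question. On complete graphs, their constants are sharper than those of Theorem 8(a).

Oko et al. (2026) relate RLHF's distortion to the mismatch between the data distribution and the reference policy. The exponential growth in Theorem 5 has a different cause, since it occurs without a KL constraint. Brodkey et al. (2026) study guarantees for groups, and Aiyer and Shao (2026) study repeated comparisons by one user.

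**Majority paths.** McKelvey (1976) showed that successive majority votes can lead almost anywhere in multidimensional spatial models. Bounding distortion along paths through dual certificates is an established technique in metric voting, where the loss along a majority path grows only linearly (Kempe, 2020; Anagnostides et al., 2022). Chen et al. (2026) study a different failure of repeated alignment, the collapse of policy entropy.

**Comparison graphs.** Viewing the residuals of a fitted ranking as a circulation, as we do with (2), is standard (e.g., Jiang et al., 2011). Exponential domination was introduced by Dankelmann et al. (2009).

## B Supplemental Materials for Section 3

**Existence of $\rho$ and $z^*$.** Fix $\theta>1$ and choose $N\ge1$ with $\kappa\theta^{-j}\le\theta^{-1}g'(1)$ for all $j>N$. Moving all mass from the coordinates $j>N$ to $z_1$ does not decrease the objective. So the supremum is attained on a finite-dimensional simplex, and in particular $F(2)<1$.

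Since $2g(1/2)>1$, we have $F(\theta)>1$ for $\theta$ near $1$. The function $F$ is finite and convex on $(1,\infty)$, hence continuous. It is strictly decreasing because
$$F(\theta')\le(\theta/\theta')F(\theta)\qquad\text{for }\theta'>\theta.\tag{5}$$
Thus $F(\rho)=1$ has a unique solution, which lies in $(1,2)$.

**Proof of Theorem 4.** Along a streak, Lemma 2 gives $W(a_0)\le\Psi(a_0)\le\rho^k\Psi(a_k)\le\kappa\rho^{k-1}W(a_k)$.

For the lower bound, take the stationary population on $a_0,\dots,a_{k-1}$, and write $W_0:=W(a_0)$ and $\Phi_0:=\mathbb E[g(u(a_0))]$. Give these users utility $0$ for a new last alternative. Add mass $\rho^{1-k}\Phi_0/g(\varepsilon)$ of users with utility $\varepsilon$ for the last alternative and $0$ otherwise. The last step is then a tie. Letting $\varepsilon\to0$ gives $D_k\ge\kappa\rho^{k-1}W_0/\Phi_0$.

Since $\Phi_0\le\min\{\kappa W_0,1\}$, we have $W_0/\Phi_0\ge\max\{1/\kappa,\,1-1/\rho\}$. There are two cases:

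- If $\beta\le2\ln19$, then $\kappa\le\frac{362}{360}\ln19<3$.
- Otherwise $g(1/2)\ge\tanh(\beta/4)\ge\frac9{10}$. Then $F(3/2)\ge\frac9{10}\big(\frac23+\frac49\big)=1$, so $\rho\ge3/2$.

In either case, $W_0/\Phi_0\ge1/3$.

For the asymptotics, fix an integer $N\ge1$ and put $\zeta_j:=(N+1-j)\ln2/\beta$ for $1\le j\le N$. We use $1-2e^{-\beta z}\le\tanh(\beta z/2)\le1-e^{-\beta z}$ for $z\ge0$.

If $N(N+1)\ln2\le2\beta$, then $\sum_j\zeta_j\le1$, so $F(2)\ge\sum_{j\le N}2^{-j}(1-2^{j-N})$. By (5),
$$\rho\ge2F(2)\ge2\big(1-(N+1)2^{-N}\big).\tag{6}$$

If $N(N+1)\ln2\ge2\beta$, then $\sum_j\zeta_j\ge1$, so $z_j^*\le\zeta_j$ for some $j\le N$. For this $j$, we have $1-g(z_j^*)\ge2^{j-N-1}-2e^{-\beta}$. Therefore
$$\frac{2-\rho}{\rho-1}=\sum_{i\ge1}\rho^{-i}\big(1-g(z_i^*)\big)\ge2^{-j}\big(1-g(z_j^*)\big)\ge2^{-N-1}-e^{-\beta}.$$
Each of the two conditions can be met with $N=\sqrt{2\beta/\ln2}+O(1)$, which proves the claim. ∎

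## C Supplemental Materials for Section 4

### C.1 Proof of Proposition 6

For all $v,v'\ge0$,
$$g(v)+g(v'-v)\le\min\{2g(v'),\,\kappa v'\}.\tag{7}$$
For $v\le v'$, this follows from monotonicity and $g(z)\le\kappa z$. For $v>v'$, subadditivity bounds the left side by $g(v')$.

Let $\hat x$ maximize $r$, and define
$$\bar u(x):=r(\hat x)-r(x)\ge0,\qquad\Phi(x):=\mathbb E[g(u(x))]+g(\bar u(x)),$$
$$M'(x,y):=M(x,y)+g(\bar u(x)-\bar u(y)).$$
The matrix $M'$ is antisymmetric, and (2) gives $\sum_yP(x,y)M'(x,y)=0$ for all $x$. Applying (7) to both $u$ and $\bar u$ yields
$$\Phi(y)+M'(x,y)\le2\Phi(x),\qquad\Phi(x)-M'(x,y)\le2\Phi(y),\qquad\Phi(y)+M'(\hat x,y)\le\kappa W(\hat x).$$
Averaging over $y$ according to $P$ gives $P\Phi\le2\Phi$, $\Phi\le2P\Phi$, and $(P\Phi)(\hat x)\le\kappa W(\hat x)$. Hence, for every $x$,
$$W(x)\le\Phi(x)\le2^k(P^k\Phi)(x)\le2^kC\,(P^k\Phi)(\hat x)\le2^{2k-1}C\,(P\Phi)(\hat x)\le2^{2k-1}C\kappa\,W(\hat x).\qquad∎$$

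### C.2 Lower Bounds in Theorem 8

Suppose that consecutive alternatives in a sequence $a_0,a_1,\dots$ are tied. To *plant* the sequence at a vertex $x$, make each vertex $y$ a copy of $a_{d(x,y)}$. Adjacent vertices have distances from $x$ that differ by at most one, so every edge of $G$ is then tied.

**Part (a).** Choose $x,y$ at distance $\Delta$. Let an $\eta$ fraction of users have utility $1$ for $y$ and $0$ otherwise. If the remaining users have utility $0$ everywhere, a deterministic rule with finite distortion must return $y$.

Now replace the remaining users by the tied population from Theorem 1 with $k=\Delta$, planted at $x$. The edge margins are unchanged, so the rule still returns $y$. Letting $\eta\to0$ and then $\varepsilon\to0$ gives $W(x)/W(y)\to D_\Delta$.

**Part (b).** We need one tied sequence whose average utility is small at all distances simultaneously. Let $L:=\lceil\log_2m\rceil$, and let $N$ be the least positive integer with $(N+1)2^{-N}\le1/(2L)$. Set
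$$\tilde\beta:=\min\{\beta,\tfrac12N(N+1)\ln2\},\qquad b:=\tilde\beta/\beta.$$
Let $\tilde g,\tilde\kappa,\tilde\rho$ be the quantities belonging to temperature $\tilde\beta$. Then $g(bz)=g(b)\tilde g(z)$ and $g(b)/b=\kappa/\tilde\kappa$. Also,
$$\tilde\kappa\le\min\{\kappa,\,1+\tilde\beta/2\}=O\big(\min\{\kappa,(1+\ln\ln m)^2\}\big).$$

Take the stationary population for $\tilde\beta$, multiply all utilities by $b$, and renumber the alternatives as $a_1,a_2,\dots$. Consecutive alternatives are tied at temperature $\beta$. Give these users utility $0$ for a new alternative $a_0$. Their utilities lie in $[0,b]$, so concavity gives $\mathbb E[g(u(a_1))]\ge(\kappa/\tilde\kappa)W(a_1)$.

Add mass $\mathbb E[g(u(a_1))]$ of users with utility $1$ for $a_0$ and $0$ otherwise. Then $a_0$ ties with $a_1$, and
$$\frac{W(a_n)}{W(a_0)}\le\frac{\tilde\kappa}{\kappa}\,\tilde\rho^{\,1-n}\qquad(n\ge1).$$

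If $\tilde\beta=\beta$, the right side is $\tilde\kappa K(n)$. Otherwise, (6) gives $\tilde\rho\ge2(1-\frac1{2L})$. By Bernoulli's inequality, $\tilde\rho^{-j}\le2\cdot2^{-j}\le2\rho^{-j}$ for $0\le j\le L$, and $\tilde\rho^{-j}\le2/m$ for $j>L$. In both cases,
$$\frac{W(a_n)}{W(a_0)}\le2\tilde\kappa\Big(K(n)+\frac1m\Big)\qquad(n\ge0).$$

Let $\pi$ be a rule's output when all edges are tied. Some $x$ satisfies $\sum_y\pi(y)K(d(x,y))\le1/\Gamma(G)$, since otherwise a multiple of $\pi$ would be feasible at cost below $\Gamma(G)$. Plant the sequence at this $x$. The all-ones vector is feasible, so $\Gamma(G)\le m$. We conclude that $W(\pi)/W(x)\le4\tilde\kappa/\Gamma(G)$. ∎

### C.3 Proof of Corollary 9

By Theorem 8(b), it suffices to estimate $\Gamma$. Let $R:=\lceil\log_qm\rceil$. There is a $q$-ary tree on $m$ vertices with depth at most $R$. Weight $\kappa\rho^{R-1}$ on its root is feasible, which proves the upper bound.

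In any graph of maximum degree at most $q+1$, at most $(q+1)q^{n-1}$ vertices lie at distance $n\ge1$ from a vertex $y$. Since $q>\rho$,
$$\sum_xK(d(x,y))\le1+(q+1)\sum_{n=1}^R(q/\rho)^{n-1}+m\rho^{-R}=O_{\beta,q}(m\rho^{-R}).$$
Summing the $m$ constraints that define $\Gamma(G)$ gives $\Gamma(G)=\Omega_{\beta,q}(\rho^R)$. Finally, $\rho^R=\Theta(m^{\log_q\rho})$. ∎

## D Supplemental Materials for Section 6

**Proof of Proposition 11.** Assume $W(a_0)>0$. Let $T(z):=\tanh(\beta z/2)$ and $\Phi_t:=\mathbb E[T(u(a_t))]$. For $v,v'\ge0$, the subtraction formula for $\tanh$ gives
$$T(v'-v)=T(v')-T(v)+T(v)T(v')\,T(v'-v)\le T(v')-T(v)+T(v)T(v').$$
Since every type has probability at least $\alpha$, nonnegative functions $X,Y$ of the type satisfy $\mathbb E[XY]\le\mathbb E[X]\,\mathbb E[Y]/\alpha$. Each win therefore implies
$$0\le\Phi_t-\Phi_{t-1}+\Phi_{t-1}\Phi_t/\alpha.$$
By induction, $\Phi_t>0$ and $1/\Phi_t\le1/\Phi_{t-1}+1/\alpha$. Using $\tanh(\beta/2)\,W(a_t)\le\Phi_t\le\frac\beta2W(a_t)$, we obtain
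$$\frac1{W(a_k)}\le\frac\beta2\Big(\frac1{\Phi_0}+\frac k\alpha\Big)\le\frac{\kappa}{W(a_0)}+\frac{\beta k}{2\alpha}.$$
Multiplying by $W(a_0)\le1$ completes the proof. ∎
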